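# The number of coin flips needed for truthful scheduling on two unrelated machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider universally truthful mechanisms for minimizing the makespan of $n$ tasks on two unrelated machines. Deterministic mechanisms cannot beat the approximation ratio 2, and we ask how much randomness a ratio $r<2$ requires. For every $r\in(5/3,2)$, the optimal expected number of coin flips is
$$(4-2r)\big(\log\log n+(2+o(1))\log\log\log n\big).$$
A lottery over $N$ deterministic mechanisms can beat the ratio 2 if and only if $n\le 2^N-2$. We also show that the best ratios $R_n$ of monotone scale-free algorithms converge to their limit $R_\infty$ at the rate $\Theta(1/n)$. For these algorithms the number of coin flips jumps from $\Theta(\log\log n)$ to $\Theta(\log n)$ exactly at $r=R_\infty$.

Keywords: truthful scheduling, randomness complexity, minimax optimization, exchangeability, binary codes

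## 1 Introduction and main results

In the minimum makespan problem on two unrelated machines, each of $n\ge2$ tasks must be given to one machine, and the larger of the two loads is to be minimized. In the setting of Nisan and Ronen [16], the processing times are private. A deterministic allocation algorithm can be combined with payments that make honest reporting a dominant strategy if and only if it is *monotone*. A *universally truthful* mechanism draws a monotone algorithm at random, independently of the reports.

The best deterministic approximation ratio is 2, and one coin flip per task lowers it to $7/4$ [16]. Lu and Yu [11] obtained $1.6737$, and Chen, Du and Zuluaga [3] obtained $1.5861$. All these algorithms draw a separate random threshold for every task. They are monotone, task-independent and scale-free (MIS). Kuryatnikova and Vera [8] expressed the best ratio $R_n$ of randomized MIS algorithms as a Min–Max problem over the joint distribution of the thresholds, and showed that $R_n$ is non-decreasing. We denote its limit by $R_\infty$.

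The objective in [8] involves only two thresholds at a time. This suggests that most of the randomness is unnecessary, and we ask how much of it is needed.

Let $\mathcal B_n(r)$ be the least $b$ such that a universally truthful mechanism achieves ratio at most $r$ with at most $b$ fair coin flips. Let $\mathcal E_n(r)$ be the infimum of the Shannon entropy of a distribution over monotone algorithms that achieves ratio at most $r$. Non-discrete distributions have infinite entropy. By Knuth and Yao [7], the least expected number of flips needed to sample a distribution exceeds its entropy by an amount between 0 and 2. Thus $\mathcal E_n$ counts flips on average and $\mathcal B_n\ge\mathcal E_n$ counts them in the worst case. A superscript MIS restricts the definitions to MIS algorithms. Logarithms are binary, and
$$L:=\log\log n .$$

The contributions of the paper are as follows (see Table 1).

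1. **The optimal trade-off between randomness and approximation.** We determine the first two terms of $\mathcal E_n(r)$ for all $r\in(5/3,2)$, see Theorem 2. The lower bound holds for all universally truthful mechanisms.
2. **The exact cost of beating the deterministic ratio.** A ratio below 2 is achievable with $b$ flips if and only if $n\le 2^{2^b}-2$, see Theorem 1. Any fixed ratio above $R_\infty$, such as $1.587$, costs only a constant number of additional flips.
3. **A Min–Max formulation of the leading constant** for MIS algorithms and all $r\in(R_\infty,2)$, see Theorem 3. The constant equals $4-2r$ for $r\ge5/3$ and is strictly larger for $r<1.64$.
4. **The rate of convergence of $R_n$ and a jump at the limit.** We prove that $R_\infty-R_n=\Theta(1/n)$ and that MIS algorithms need $\Theta(\log n)$ flips to reach $R_\infty$, see Theorems 4 and 5. The proofs do not require the exact value of $R_\infty$.

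**Table 1.** Number of coin flips for a fixed ratio $r$

| Ratio | Mechanisms | On average | In the worst case |
|---|---|---|---|
| $5/3<r<2$ | all | $(4-2r)(L+2\log L)+O(\log\log L)$ | $L+O(1)$ |
| $R_\infty<r\le 5/3$ | all | $\Theta(L)$ | $L+O(1)$ |
| $R_\infty<r<2$ | MIS | $(\kappa(r)+o(1))L$, see (5) | $L+O(1)$ |
| $r=R_\infty$ | MIS | $\Theta(\log n)$ | $\Theta(\log n)$ |

Section 2 collects basic facts and discusses earlier work. Section 3 associates a binary code with every discrete mechanism. Section 4 bounds the expected number of flips, and Section 5 treats ratios close to $R_\infty$. Section 6 concludes, and Section 7 contains the longer proofs.

## 2 Preliminaries

The input is a matrix $T\in\mathbb R_{++}^{2\times n}$, and the output is an allocation $X\in\{0,1\}^{2\times n}$. A deterministic algorithm is monotone if $\sum_j (X_{ij}-X'_{ij})(T_{ij}-T'_{ij})\le0$ whenever the inputs $T,T'$ differ only in row $i$. The ratio of a randomized algorithm is the supremum over $T$ of its expected makespan divided by the optimal makespan. We write $x_+=\max\{x,0\}$.

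### 2.1 The approximation ratio and pairs of thresholds

A deterministic MIS algorithm is given by thresholds $z_1,\dots,z_n>0$. It sends task $j$ to machine 1 if $T_{1j}/T_{2j}<z_j$, and to machine 2 otherwise [10]. Other rules for ties do not improve the ratio [8], and fixing one rule does not increase the entropy. We therefore identify a randomized MIS algorithm with a distribution $\mathbb P$ on $\mathbb R^n_{++}$. Its ratio is $R_n(\mathbb P)$, and $\mathbb P_{jk}$ denotes the law of $(z_j,z_k)$.

For $x,y>0$ we always put $a=1/x$. Consider two tasks with processing times $(1,a)$ and $(y,1)$. Placing the first on machine 1 and the second on machine 2 gives makespan 1. We say that a task *moves* if it is placed on the other machine.

Under thresholds $(z,z')$, the first task moves when $z\le x$ and the second when $z'>y$. The makespan is $1+a$ if only the first moves, $1+y$ if only the second moves, and $\max\{a,y\}$ if both move. If $(z,z')$ has law $H$, the expected makespan is
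$$\phi^H(x,y)=1+aH(z\le x)+yH(z'>y)-(1+\min\{a,y\})\,H(z\le x,\ z'>y).\tag{1}$$
Put $R(H)=\sup_{x,y}\phi^H(x,y)$. The function $\phi^H$ is affine in $H$ and right-continuous in $(x,y)$. The *reflection* $(z,z')\mapsto(1/z',1/z)$ turns it into $\phi^H(1/y,1/x)$, except at atoms of the marginals. Hence reflection preserves $R(H)$.

The next statement is the reduction of [3, 8, 12], without any symmetry assumption on $\mathbb P$. The averaging proof also appears in [9].

**Proposition 1.** $R_n(\mathbb P)=\max_{j\ne k}R(\mathbb P_{jk})$.

*Proof.* Scale $T$ so that an optimal schedule has makespan 1. From each machine $i$, pick at most one of its tasks in this schedule, taking task $j$ with probability $T_{ij}$. Rescale each picked task to take time 1 on that machine.

For fixed thresholds, the load vector on $T$ is the expected load vector of the picked tasks. The maximum is convex, and adding a task does not decrease it. Hence the expected makespan is at most $\max_{j\neq k}R(\mathbb P_{jk})$.

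For the converse, give tasks $j,k$ the times $(1,a),(y,1)$ and let all other times tend to zero. ∎

Suppose that $R_n(\mathbb P)\le1+\rho$, and let $q_j(y)=\mathbb P(z_j>y)$. Taking $y\ge1+a$ or $a\ge1+y$ in (1) gives
$$1-\rho y\le q_j(y)\le\rho/y\quad\text{for all }y>0,\qquad\text{and hence}\qquad R(\mathbb P_{jj})\le1+2\rho.\tag{2}$$
Bounding the last probability in (1) by $q_k(y)$ gives
$$a(1-q_j(x))+(y-1-a)\,q_k(y)\le\rho\qquad(j\ne k).\tag{3}$$

We call $H$ a *mixture* if $H=\mathbf E[\mu\otimes\mu]$ for a random distribution $\mu$ on $\mathbb R_{++}$. A mixture extends to any number of tasks: draw $\mu$, and then draw all thresholds independently from $\mu$. We write $\Delta_\nu$ for the law of $(z,z)$ with $z\sim\nu$. This law is also a mixture.

**Proposition 2.** *$R_\infty=\inf\{R(H):H\text{ is a mixture}\}$, and $R_\infty-R_n\le(R_n-1)/n$.*

*Proof.* Extending a mixture $H$ shows that $R_n\le R(H)$ for all $n$. Conversely, let $R_n(\mathbb P)=1+\rho$, and choose $j,k$ independently and uniformly. The law of $(z_j,z_k)$ is a mixture, with $\mu$ the empirical distribution of the thresholds. By (2), its ratio is at most $1+\rho+\rho/n$. ∎

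We will use the bounds
$$25/16\le R_\infty\le1.5861.\tag{4}$$
The upper bound is from [3]. The lower bound is Lu's [10], and it follows from the identity $\phi^{\mu\otimes\mu}(\frac32,\frac32)=\frac{25}{16}+\frac53\big(\mu(z>\frac32)-\frac14\big)^2$.

The following lemma, proved in Section 7.1, lets us discretize a distribution.

**Lemma 1.**

(a) *Let $R_n(\mathbb P)\le1+\rho$ with $\frac12\le\rho<1$, and let $K=2/(1-\rho)$. Projecting all thresholds onto $[1/K,K]$ keeps the ratio at most $1+\rho$.*

(b) *Rounding all thresholds up to integer powers of $1+\delta$ multiplies the ratio by at most $1+\delta$.*

(c) *Let $\mathbb P$ be supported on $[1/K,K]^n$, and let $n^{-2}\le\varepsilon\le1$. There is a distribution $\mathbb Q$ that can be sampled with $L+2\log(1/\varepsilon)+O_K(1)$ flips and satisfies $|\phi^{\mathbb Q_{jk}}-\phi^{\mathbb P_{jk}}|\le\varepsilon$ everywhere, for all $j\ne k$.*

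### 2.2 Connection to the current knowledge

Research on truthful scheduling has concentrated on the ratio itself. For $m$ machines, Anastasiadis et al. [2] and Wang, Xu and Zhang [20] recently proved the lower bound $(m+1)/2$ for all randomized mechanisms. Li [9] showed that $R_2=1.5059957\ldots$ is the optimal ratio on two machines, with arbitrarily many tasks, when truthfulness is required only in expectation. That mechanism correlates the tasks according to the reports, whereas our random choice is made before the reports are seen. Mechanisms with discrete support are studied in [1], where the lower bound does not depend on the size of the support. We know of no earlier lower bound on the randomness for two machines, other than that some randomness is necessary.

Algorithms that use few random bits have been studied in online computation since Reingold, Westbrook and Sleator [19]. Lemma 1(c) is the standard sampling argument, as in Newman [15]. Once Proposition 1 is available, an upper bound of order $\log\log n$ is also what the almost independent sample spaces of Naor and Naor [14] would suggest. The main work here lies in the matching constants and in the behavior at $R_\infty$.

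Our tools have several sources. Proposition 2 uses the finite de Finetti argument of Diaconis and Freedman [5]. The lower bounds adapt Plotkin's shortening argument [18] to weighted coordinates. Lemma 3 is an elementary substitute for the linear programming bound on codes [13], based on Welch's inequality [22]. Theorem 4 uses stratified sampling [17]. Wang et al. [21] showed, for finite alphabets, that mixtures mark the boundary for the existence of large codes with prescribed pair statistics. Section 5 analyzes the scheduling problem on that boundary.

## 3 From truthful mechanisms to binary codes

In this section the algorithms need not be scale-free. We start from the task-independence theorem of Dobzinski and Sundararajan [6], see also [4]. Since ties matter for our instances, Section 7.2 proves the precise version that we use.

**Lemma 2.** *For every deterministic monotone algorithm with a finite ratio, there are a countable set $Z$ and functions $f_1,\dots,f_n$ with the following property. If no entry of the second row of $T$ lies in $Z$, then task $j$ goes to machine 1 when $T_{1j}<f_j(T_{2j})$ and to machine 2 when $T_{1j}>f_j(T_{2j})$.*

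**Proposition 3.** *Suppose that a mechanism runs the monotone algorithm $\mathcal A_i$ with probability $w_i>0$, where $\sum_iw_i=1$, and has ratio at most $r<2$. Then there are non-constant vectors $c_1,\dots,c_n$ with entries $\pm1$ such that*
$$\sum_iw_i\,c_j(i)c_k(i)\le2r-3\qquad\text{for all }j\ne k.$$

*Proof.* The ratio of $\mathcal A_i$ is at most $r/w_i$, so Lemma 2 provides $Z_i$ and $f^i_j$. We choose the numbers $v,\delta,\Lambda$ below outside the countable set $\bigcup_iZ_i$. Fix $v>0$. Put $c_j(i)=1$ if $f_j^i(v)>v$, and $c_j(i)=-1$ otherwise.

Give tasks $j$ and $k$ the times $(v+\delta,v)$, give all other tasks the times $(\delta,\delta)$, and let $\delta\downarrow0$. The optimal makespan tends to $v$. The makespan of $\mathcal A_i$ tends to $2v$ if $c_j(i)=c_k(i)$, and to $v$ otherwise. By Fatou's lemma, $r\ge\sum_iw_i(3+c_j(i)c_k(i))/2$.

Suppose that $c_j\equiv1$. Change the times of task $k$ to $(v,\Lambda)$ and let also $\Lambda\to\infty$. Each $\mathcal A_i$ eventually puts both tasks on machine 1, so $r\ge2$, a contradiction. If $c_j\equiv-1$, use the times $(\Lambda,v)$ instead. ∎

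**Theorem 1.** *There is a lottery over $N$ monotone algorithms with ratio below 2 if and only if $n\le2^N-2$. In that case a uniform lottery over MIS algorithms suffices.*

*Proof.* The vectors in Proposition 3 are non-constant and distinct, so $n\le2^N-2$.

Conversely, take distinct non-constant $c_1,\dots,c_n\in\{\pm1\}^N$. Let algorithm $i$ use the thresholds $z_j=\theta^{c_j(i)}$, where $\theta=1+1/(2N)$. Consider a two-task instance from Section 2.1. A task that moves takes time at most $\theta$, so every makespan is at most $1+\theta$.

If some task moves under all $N$ algorithms, it takes time at most $1/\theta$. Every makespan is then at most $\max\{1+1/\theta,\theta\}<2$.

Otherwise, some algorithm moves both tasks or neither. If one task never moves, this holds because the other does not always move. If both moves depend on the signs, take $i$ with $c_j(i)\ne c_k(i)$. That algorithm has makespan at most $\theta$, so the average is at most $1+\theta-1/N<2$. Proposition 1 completes the proof. ∎

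**Corollary 1.** *For every fixed $r\in(R_\infty,2)$, we have $L\le\mathcal B_n(r)\le\mathcal B_n^{\rm MIS}(r)\le L+O(1)$.*

*Proof.* The lower bound follows from Theorem 1. For the upper bound, extend a mixture of ratio below $r$ to $n$ tasks and apply Lemma 1(a) and (c). ∎

## 4 Upper and lower bounds on the expected number of coin flips

On average a mechanism can use fewer than $L$ flips, because it does not have to distinguish between the tasks in every run. The following theorem is our main result.

**Theorem 2.** *For every fixed $r\in(5/3,2)$,*
$$(4-2r)(L+2\log L)-O(\log\log L)\le\mathcal E_n(r)\le\mathcal E_n^{\rm MIS}(r)\le(4-2r)(L+2\log L)+O(1).$$
*The lower bound holds for every fixed $r\in[3/2,2)$.*

### 4.1 The lower bound

We write $\langle G,A\rangle=\sum_{j,k}G_{jk}A_{jk}$. The next lemma is proved in Section 7.3.

**Lemma 3.** *Let $A$ be the Gram matrix of $m$ unit vectors in $\mathbb R^d$, and let $1\le t\le d$ be an integer. There is a positive semidefinite matrix $G$, with non-negative entries summing to 1, such that*
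$$\operatorname{tr}G\le\frac{(9d/t)^t}{m},\qquad\langle G,A\rangle\ge\frac1{20}\sqrt{t/d}.$$

*Proof of the lower bound in Theorem 2.* We may assume that the distribution is discrete. Take $w_i$ and $c_j$ from Proposition 3, and put
$$\alpha=4-2r,\quad\tau=\frac{L^2}{(\log L)^4},\quad d=\lceil\tau\log n\rceil,\quad t=\Big\lfloor\frac{\log n}{12\log L}\Big\rfloor,\quad\gamma=\frac1{20}\sqrt{t/d}.$$
For large $n$ we have $1\le t\le d$ and $9d/t\le L^3$, so $(9d/t)^t\le n^{1/4}$. Moreover, $\gamma L$ has order $(\log L)^{3/2}$, so $\gamma(L-1)\ge\log\tau$.

Call $i$ *heavy* if $w_i\ge2/\log n$, *light* if $w_i<1/d$, and *medium* otherwise. Let $h$, $v$ and $u$ be the total weights of the heavy, light and medium indices, respectively. There are at most $\frac12\log n$ heavy indices. Hence some $m\ge\sqrt n$ of the vectors $c_j$ agree on all of them. For these vectors,
$$\Gamma_{jk}:=\sum_iw_ic_j(i)c_k(i)=h+uA_{jk}+W_{jk}.$$
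Here $W$ is the positive semidefinite contribution of the light indices. Since there are at most $d$ medium indices, $A$ is a Gram matrix of unit vectors in $\mathbb R^d$. If $u=0$, any such matrix will do.

The diagonal entries of $\Gamma$ equal 1, and the others are at most $1-\alpha$. With $G$ from Lemma 3,
$$h+u\gamma\le\langle G,\Gamma\rangle\le1-\alpha+n^{-1/4}.$$
Thus $u+v\ge\alpha+u\gamma-n^{-1/4}$, and the entropy is at least
$$\begin{aligned}u(L-1)+v(L+\log\tau)&\ge(u+v)(L-1+\log\tau)-u\log\tau\\&\ge(\alpha-n^{-1/4})(L-1+\log\tau)+u\big(\gamma(L-1)-\log\tau\big).\end{aligned}$$
The last term is non-negative, and $\log\tau=2\log L-4\log\log L$. ∎

### 4.2 The upper bound

Define two distributions $\mu$ and $\nu$, both invariant under $z\mapsto1/z$, by
$$\mu(z>y)=\frac{(5-3y)_+}{4},\qquad\nu(z>y)=\frac{(5-4y)_+}{4y}\qquad(y\ge1).$$
Then $\mu$ has no atoms, and $\nu$ has an atom of mass $\frac12$ at 1.

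Let $\lambda\in(0,1)$ and $\beta=(1-\lambda)/2$. We obtain $\nu_\lambda$ from $\nu$ by rounding each $z>1$ down to a number of the form $1+(1-\beta)^k$, $k\in\mathbb N$, and rounding each $z<1$ in the reciprocal way. The atoms with index $k$ have mass $O((1-\beta)^k)$. Hence the entropy of $\nu_\lambda$ stays bounded as long as $\lambda$ stays away from 1.

> **Algorithm 1.** Choose the thresholds in one of three ways.
> 1. With probability $2\lambda/3$, draw $z_1,\dots,z_n$ independently from $\mu$.
> 2. With probability $\lambda/3$, draw one $z$ from $\nu_\lambda$ and set all $z_j=z$.
> 3. With probability $1-\lambda$, set all $z_j=1$.

**Lemma 4.** *For every $n$, Algorithm 1 has ratio at most $2-\lambda/3$.*

The proof is given in Section 7.4.

*Proof of the upper bound in Theorem 2.* Put $\varepsilon=1/L$ and $\lambda=3(2-r+\varepsilon)$. For large $n$, this $\lambda$ is below 1 and bounded away from it. Use Lemma 1(c) to replace the distribution in the first branch of Algorithm 1. The ratio is then at most $2-\lambda/3+\varepsilon=r$.

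The choice of the branch and the last two branches contribute $O(1)$ to the entropy. The first branch contributes at most $(4-2r+2/L)(L+2\log L+O(1))$. ∎

### 4.3 A Min–Max formulation for the leading constant

For $r>R_\infty$ define
$$\kappa(r)=\inf\Big\{\alpha\in[0,1]:\ \sup_{x,y}\phi^{\alpha H+(1-\alpha)\Delta_\nu}(x,y)\le r\ \text{ for some mixture }H\text{ and distribution }\nu\Big\}.\tag{5}$$
Taking convex combinations of feasible laws shows that $\kappa$ is convex. Hence it is continuous on $(R_\infty,\infty)$.

**Theorem 3.** *For every $r\in(R_\infty,2)$, we have $\mathcal E_n^{\rm MIS}(r)=(\kappa(r)+o(1))L$.*

*Proof.* Take $r'\in(R_\infty,r)$ and a law $\alpha H+(1-\alpha)\Delta_\nu$ of ratio at most $r'$. The operations in Lemma 1(a) and (b) preserve this form. We may therefore pass to a law of the same form, with the same $\alpha$, finitely many threshold values, and ratio below $r$. Extend $H$ to $n$ tasks and apply Lemma 1(c) to it with a small constant $\varepsilon$. The resulting algorithm has ratio at most $r$ and entropy at most $\alpha L+O(1)$. Letting $\alpha\downarrow\kappa(r')$ and $r'\uparrow r$ gives the upper bound.

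Conversely, let $\mathbb P$ be discrete with ratio at most $r$, and fix a small $\delta>0$. After Lemma 1(a) and (b), the ratio is at most $(1+\delta)r$, the entropy has not increased, and the thresholds take at most $D=D(r,\delta)\ge2$ values.

Call an atom of the resulting distribution heavy if its weight is at least $2\log D/\log n$, and let $1-\alpha$ be the total weight of the heavy atoms. There is a set of at least $\sqrt n$ tasks whose thresholds coincide in each heavy atom. Choose $j,k$ independently and uniformly from this set.

The law of $(z_j,z_k)$ has the form $\alpha H+(1-\alpha)\Delta_\nu$. By (2), its ratio is at most $(1+\delta)r+O(n^{-1/2})$. Thus $\alpha\ge\kappa((1+\delta)r)-o(1)$. The entropy is at least $\alpha(L-\log(2\log D))$, and it remains to let $\delta\downarrow0$. ∎

Theorems 2 and 3 give $\kappa(r)=4-2r$ on $[5/3,2)$. The next result, proved in Section 7.5, shows that this interval cannot be extended by much.

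**Proposition 4.** *If $R_\infty<r<(9+\sqrt{17})/8=1.6403\ldots$, then $\kappa(r)>4-2r$.*

## 5 More precise bounds near the best approximation ratio

This section concerns MIS algorithms only. We show that a mixture is suboptimal if it sometimes makes all thresholds very small and sometimes makes all of them very large. Both theorems of the section follow from this fact. We need one numerical lemma, proved in Section 7.6.

**Lemma 5.** *There are constants $\theta>1$ and $\eta\in(0,\frac14)$, and a mixture $H_0$, with the following properties.*

(a) *Every symmetric pair law $H$ with $R(H)\le R_\infty+\eta$ satisfies $H(z<1/\theta)\ge\eta$ and $H(z>\theta)\ge\eta$.*

(b) *$\phi^{H_0}\le R_\infty+1$ everywhere, and $\phi^{H_0}\le R_\infty-\eta$ outside $[1/\theta,\theta]^2$.*

Call a threshold *low* if it is below $1/\theta$, *high* if it is above $\theta$, and *central* otherwise. A mixture $\mathbf E[\mu\otimes\mu]$ is *$t$-split* if $\mu$ is concentrated on low values with probability at least $t$, and on high values with probability at least $t$.

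**Lemma 6.** *For every $t$-split mixture $H$, there is a mixture $\widetilde H$ such that, at every $(x,y)$,*
$$(1+t/4)(\phi^{\widetilde H}-R_\infty)\le\phi^H-R_\infty-\eta t/4.$$
*In particular, $R(H)\ge R_\infty+\eta t/4$.*

*Proof.* The mixture $H$ has a part $t\,\mathbf E[\mu_-\otimes\mu_-+\mu_+\otimes\mu_+]$, where $\mu_-$ is concentrated on low values and $\mu_+$ on high values. Replace this part by $2t\,\mathbf E[\bar\mu\otimes\bar\mu]$, where $\bar\mu=(\mu_-+\mu_+)/2$. The marginals do not change. If $F_\pm$ is the distribution function of $\mu_\pm$, the last probability in (1) increases by
$$\tfrac t2\,\mathbf E\big[(F_-(x)-F_+(x))(F_-(y)-F_+(y))\big].$$
This quantity is non-negative everywhere and equals $t/2$ on $[1/\theta,\theta]^2$.

Now add $(t/4)H_0$ and normalize to obtain $\widetilde H$. Lemma 5(b) gives the stated inequality both inside and outside the square. The last claim follows because $R(\widetilde H)\ge R_\infty$. ∎

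### 5.1 The rate of convergence of $R_n$

**Theorem 4.** *For all $n\ge2/\eta$,*
$$\frac{\eta^2}{8(n+1)}\le R_\infty-R_n\le\frac{0.5861}{n}.$$

*Proof.* The upper bound follows from Proposition 2 and (4).

Let $H=\mathbf E[\mu\otimes\mu]$ satisfy $R(H)\le R_\infty+\xi$, where $0<\xi\le\eta$. Cut $\mu$ at its quantiles into $n$ consecutive parts, so that $\mu=\frac1n\sum_i\mu_i$. Draw one threshold independently from each $\mu_i$, and hand the thresholds to the tasks in a uniformly random order. The resulting pair law $H_n$ satisfies
$$(n-1)H_n+D=nH,\qquad\text{where }D=\mathbf E\Big[\frac1n\sum_i\mu_i\otimes\mu_i\Big].$$

The fraction of parts concentrated on high values is at least $\mu(z>\theta)-1/n$, and similarly for low values. By Lemma 5(a), $D$ is $t$-split with $t=\eta/2$.

Take $\widetilde D$ from Lemma 6. Choose between the algorithm above and the extension of $\widetilde D$ with probabilities proportional to $n-1$ and $1+t/4$. The resulting algorithm satisfies
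$$(n+t/4)(\phi-R_\infty)\le n(\phi^H-R_\infty)-\eta t/4\le n\xi-\eta^2/8.$$
Letting $\xi\downarrow0$ gives the lower bound. ∎

### 5.2 The number of coin flips at the limit

**Theorem 5.** *We have $\mathcal E_n^{\rm MIS}(R_\infty)=\Theta(\log n)$ and*
$$\log n-O(1)\le\mathcal B_n^{\rm MIS}(R_\infty)\le2\log n+L+O(1).$$
*Moreover, uniformly for $n^{-1/2}\le\varepsilon\le\eta^2/17$,*
$$L+\log(1/\varepsilon)-O(1)\le\mathcal B_n^{\rm MIS}(R_\infty+\varepsilon)\le L+2\log(1/\varepsilon)+O(1).$$

*Proof.* By Theorem 4, for large $n$ there is an algorithm of ratio at most $R_\infty-c/n$, where $c>0$ is a constant. Apply Lemma 1(a), and then Lemma 1(c) with error $c/n$ or $\varepsilon$. This proves all upper bounds.

For the lower bounds, let $\mathbb P$ be discrete with ratio at most $R_\infty+\varepsilon$, where $0\le\varepsilon\le\eta$. Suppose that some $N$ atoms have total weight at least $1-\eta/2$. We claim that
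$$\varepsilon+\frac{3^k}{n}\ge\frac{\eta^2k}{8N}\qquad(1\le k\le N).\tag{6}$$

Choose a uniformly random set $I$ of $k$ of these atoms. Partition the tasks into at most $3^k$ cells according to whether their thresholds in each atom of $I$ are low, central or high. Choose a task $j$ uniformly, and then a task $j'$ uniformly from the cell of $j$. Finally, draw $\mathbf z\sim\mathbb P$ independently. Let $H$ be the law of $(z_j,z_{j'})$.

The probability that $j=j'$ is at most $3^k/n$. Hence (2) gives $R(H)\le R_\infty+\varepsilon+3^k/n$.

Given $I$, the cell and $\mathbf z$, the two thresholds are independent and identically distributed, so $H$ is a mixture. If $\mathbf z\in I$ and $z_j$ is high, then the whole cell is high. Lemma 5(a), applied to the average of the pair laws of $\mathbb P$, shows that $z_j$ is high with probability at least $\eta$. Since $I$, $j$ and $\mathbf z$ are independent, the probability that $\mathbf z\in I$ and $z_j$ is high is at least $(k/N)(\eta/2)$. The same holds for low thresholds. Thus $H$ is $\frac{\eta k}{2N}$-split, and Lemma 6 gives (6).

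For $\varepsilon=0$ and $k=1$, we obtain $N\ge\eta^2n/24$. This proves the lower bound on $\mathcal B_n^{\rm MIS}(R_\infty)$. It also shows that the atoms of weight greater than $24/(\eta^2n)$ have total weight below $1-\eta/2$. Hence the entropy is at least $\frac\eta2\log(\eta^2n/24)$.

For $n^{-1/2}\le\varepsilon\le\eta^2/17$, take $k=\min\{N,\lfloor\frac12\log_3n\rfloor\}$. Then (6) gives $N\ge\eta^2k/(16\varepsilon)>k$. Therefore $k=\lfloor\frac12\log_3n\rfloor$ and $N=\Omega(\varepsilon^{-1}\log n)$. ∎

## 6 Conclusion

We determined how much randomness universally truthful scheduling on two machines requires. Between the ratios $2$ and $5/3$, the leading term of the expected number of coin flips is linear in the improvement. An asymptotically optimal mechanism usually or occasionally gives all tasks a common threshold, and distinguishes between them only with probability about $4-2r$. For MIS algorithms, the number of flips changes from $\Theta(\log\log n)$ to $\Theta(\log n)$ at $R_\infty$.

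Several questions remain open. The linear part of $\kappa$ ends somewhere in $[1.64,5/3]$, and we do not know where. The coefficient of $\log(1/\varepsilon)$ in Theorem 5 is only known to lie between 1 and 2. We have proved Theorems 3 and 5 only for scale-free algorithms. Finally, our lists of threshold vectors come from the probabilistic method, and explicit lists that attain the second term in Theorem 2 would be of interest.

## 7 Proofs

### 7.1 Proof of Lemma 1

(a) By reflection, it suffices to treat the replacement of each $z_j$ by $\min\{z_j,K\}$. Consider the pair $(j,k)$. Nothing changes when $x,y<K$. When $y\ge K$, the second task never moves, so (2) gives $\phi\le1+\max\{\rho,1/K\}=1+\rho$.

When $x\ge K>y$, the first task always moves, and
$$\phi\le1+1/K+(y-1)_+\,q_k(y).$$
By (2) and by (3) at $x=1$, we have $(y-2)q_k(y)\le2\rho-1$ and $yq_k(y)\le\rho$. Averaging these inequalities gives $(y-1)q_k(y)\le\rho-1/K$, as required.

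(b) Round $x$ and $y$ down to powers $x'$ and $y'$ of $1+\delta$. The rounded thresholds produce the same moves at $(x,y)$ as the original ones do at $(x',y')$. Moreover, $1/x\le1/x'$ and $y\le(1+\delta)y'$.

(c) Let $\gamma>0$. For each $j$, quantiles give $O(1/\gamma)$ open or closed half-lines such that every event $\{z_j\le x\}$ lies between two of the corresponding events, whose probabilities differ by at most $\gamma$. We include the empty set and the whole line.

Draw $N$ independent samples from $\mathbb P$, where $N$ is a sufficiently large power of two of order $\gamma^{-2}\log(n/\gamma)$. Apply Hoeffding's inequality and a union bound to these events and their pairwise intersections. With positive probability, all their empirical frequencies are within $\gamma$ of their probabilities. Fix such a list, and let $\mathbb Q$ be uniform on it.

Each probability in (1) changes by $O(\gamma)$. If its coefficient exceeds $K+1$ in absolute value, the event is impossible under both distributions. Taking $\gamma$ to be a small multiple of $\varepsilon/K$ gives $N=O_K(\varepsilon^{-2}\log n)$. ∎

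### 7.2 Proof of Lemma 2

Let $C$ be the ratio, and write $s,t$ for the rows of $T$.

First, for every $t$ and every set $S$ of tasks, machine 1 can obtain exactly $S$. Choose $0<\delta<\min_jt_j/(2Cn)$. Put $s_j=\delta$ on $S$, and take $s_j>C\sum_kt_k$ outside $S$. Let $t'_j=t_j/2$ on $S$ and $t'_j=\delta$ outside $S$. The approximation guarantee forces the tasks outside $S$ onto machine 2 at both $(s,t)$ and $(s,t')$. At $(s,t')$ the optimum is at most $n\delta$, so all of $S$ goes to machine 1. Monotonicity for machine 2 gives the same allocation at $(s,t)$.

Fix truthful payments. The payment to machine 1 is a function $p_t(S)$ of $t$ and its set $S$, and it receives a set maximizing $p_t(S)-\sum_{j\in S}s_j$. Every set is received for some positive $s$, so $p_t$ is strictly increasing under inclusion. For $j\notin S$ put
$$\pi_{j,S}(t)=p_t(S\cup\{j\})-p_t(S).$$

Let $s$ be sufficiently small on $S$ and sufficiently large outside $S\cup\{j\}$. Then machine 1 receives $S\cup\{j\}$ if $s_j<\pi_{j,S}(t)$, and $S$ if $s_j>\pi_{j,S}(t)$. In particular, $0<\pi_{j,S}(t)\le C\sum_kt_k$.

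Furthermore, $t_j<t'_j$ implies $\pi_{j,S}(t)\le\pi_{j,S}(t')$. Otherwise, take $s_j$ between the two values. In passing from $t$ to $t'$, machine 2 would gain task $j$ while all other tasks stay in place, which contradicts monotonicity.

Thus the ranges of $\pi_{j,S}$ on the slices $\{t_j=\tau\}$ are ordered by $\tau$, and all but countably many of them are single points. Collect the exceptional values $\tau$, for all $j$ and $S$, into $Z$. When $t$ avoids $Z$, we can write $\pi_{j,S}(t)=f_{j,S}(t_j)$. For distinct $j,k\notin S$, the definition of $\pi$ gives
$$f_{j,S\cup\{k\}}(t_j)-f_{j,S}(t_j)=f_{k,S\cup\{j\}}(t_k)-f_{k,S}(t_k).$$
The two sides depend on different variables, so they are constant. Letting $t\to0$ shows that the constant is zero. Hence $p_t(S)=p_t(\emptyset)+\sum_{j\in S}f_{j,\emptyset}(t_j)$, and the lemma follows with $f_j=f_{j,\emptyset}$. ∎

### 7.3 Proof of Lemma 3

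Entrywise powers of $A$ are positive semidefinite. Hence the moments $M_l=m^{-2}\sum_{j,k}A_{jk}^l$ are non-negative. Put $\sigma=M_{2t}^{1/(2t)}\le1$. By the power mean inequality, $M_l\le\sigma^l$ for $l\le2t$.

The entrywise $t$-th power of $A$ has trace $m$ and rank at most $\binom{d+t-1}{t}\le(2ed/t)^t$. The Cauchy–Schwarz inequality for its eigenvalues gives Welch's bound $\sigma^2\ge t/(2ed)$.

The matrix $g_{jk}=(\sigma/4+A_{jk})^{2t}$ is positive semidefinite and has non-negative entries. Its mean entry is
$$\bar g=\sum_{l=0}^{2t}b_l,\qquad b_l=\binom{2t}{l}(\sigma/4)^{2t-l}M_l.$$
We have $\sum_{l\le t}b_l\le2^{2t}4^{-t}\sigma^{2t}=b_{2t}$. Therefore $\bar g\ge\sigma^{2t}$ and $\sum_{l>t}b_l\ge\bar g/2$. Since $\binom{2t}{l-1}\ge\binom{2t}{l}$ for $l>t$,
$$m^{-2}\langle g,A\rangle\ge\sum_{l=t+1}^{2t}\binom{2t}{l-1}(\sigma/4)^{2t-l+1}M_l\ge\frac\sigma4\sum_{l>t}b_l\ge\frac\sigma8\,\bar g.$$
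The matrix $G=g/(m^2\bar g)$ satisfies $\langle G,A\rangle\ge\sigma/8\ge\frac1{20}\sqrt{t/d}$ and $m\operatorname{tr}G\le(5/(4\sigma))^{2t}\le(9d/t)^t$. ∎

### 7.4 Proof of Lemma 4

All laws in this proof are invariant under reflection. By right-continuity, it suffices to treat the regions $y<1<x$, $\ x<1<y$ and $x,y>1$.

We first show that $\phi\le\frac53$ for the law $\frac23\mu\otimes\mu+\frac13\Delta_\nu$. For $y\ge1$ put
$$u(y)=\tfrac23\mu(z>y)=\tfrac12\big(\tfrac53-y\big)_+,\qquad v(y)=\tfrac13\nu(z>y)=\frac{(5-4y)_+}{12y}.$$

***Case 1.*** $y<1<x$.

The makespan is at most 2, and it is at most 1 unless exactly one task moves. Under $\mu\otimes\mu$, the tasks move independently, each with probability at least $\frac12$. Hence exactly one moves with probability at most $\frac12$, and $\phi\le\frac23\cdot\frac32+\frac13\cdot2=\frac53$.

***Case 2.*** $x<1<y$.

Under $\mu\otimes\mu$, the tasks move with probabilities $p,q\le\frac12$. Since $p+q-2pq\le\frac12$, formula (1) gives $\phi^{\mu\otimes\mu}\le\frac32+(a-1)p+(y-1)q$. Therefore
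$$\phi\le\tfrac43+g(a)+g(y),\qquad\text{where }g(y)=(y-1)u(y)+yv(y)\le\tfrac1{18}+\tfrac1{12}<\tfrac16.$$

***Case 3.*** $x,y>1$.

For $x\ge\frac53$ the first task always moves, and $\phi$ is non-increasing in $x$. So let $x=1+s$ with $0<s\le\frac23$. Put
$$b=(1+a)\,\mu(z\le x)=x-\frac{s^2}{4x}\in[1,x].$$
Since $a(1-u(x))=\frac23-\frac{s}{6x}$, formula (1) becomes
$$\phi=\frac53-\frac{s}{6x}+u(y)(y-b)-av(x)+yv(y)-(1+a)\big(v(y)-v(x)\big)_+.\tag{7}$$

For $x<y<\frac54$, the derivative of (7) in $y$ is $\frac12(\frac53+b-2y)-\frac13\le0$. For $y<\min\{x,\frac54\}$, the derivative has the additional term $5(1+a)/(12y^2)>\frac13$ and is positive. It remains to check $y=x\le\frac54$ and $y\ge\frac54$.

If $y=x\le\frac54$, then $(x+1)v(x)\le(1-4s)/6$ and $u(x)\le\frac13$. Hence
$$x\big(\phi-\tfrac53\big)=s\Big(-\frac16+(x+1)v(x)+\frac{s\,u(x)}4\Big)\le s\Big(-\frac{2s}3+\frac s{12}\Big)\le0.$$

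If $y\ge\frac54$, then $v(y)=0$ and $u(y)(y-b)\le(5-3b)^2/72$. From $s/x\le\frac25$ we get $0\le5-3b\le2-2.7s$. Also $x(2-2.7s)\le2$, so $x(5-3b)^2\le4-5.4s$. Thus
$$72x\big(\phi-\tfrac53\big)\le4-17.4s-6(1-4s)_+/x.$$
The right side is negative for $s\ge\frac14$. For $s<\frac14$, the inequality $1/x\ge1-s$ bounds it by $-2+12.6s-24s^2$. This quadratic has a negative discriminant and is therefore negative.

***Rounding.*** Now replace $\nu$ by $\nu_\lambda$, and let $\tilde v\le v$ be the corresponding tail. The estimates in Cases 1 and 2 remain valid. The third branch of Algorithm 1 has makespan at most 2, so in these regions the expected makespan is at most $\frac53\lambda+2(1-\lambda)=2-\lambda/3$.

For Case 3, note that $|v'|\le\frac5{12}$ and that $v$ vanishes beyond $\frac54$. A threshold that is rounded to $y$ or below was at most $1+(y-1)/(1-\beta)$. Hence
$$0\le v(y)-\tilde v(y)\le\beta\min\{y-1,\tfrac14\}\le2\beta(1-1/y).$$
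The terms of (7) that contain $v$ sum to $yv(y)-av(x)$ when $y\ge x$, and to $v(x)+(y-1-a)v(y)$ when $y\le x$. Only the coefficient of $v(\min\{x,y\})$ can be negative, and it is at least $-1$. So rounding increases (7) by at most $2\beta(1-a)=(1-\lambda)(1-a)$.

In this region the third branch has makespan $1+a$. The expected makespan of Algorithm 1 is therefore at most
$$\lambda\big(\tfrac53+(1-\lambda)(1-a)\big)+(1-\lambda)\big(2-(1-a)\big)\le2-\lambda/3.$$
Proposition 1 completes the proof. ∎

### 7.5 Proof of Proposition 4

Put $\rho=r-1$, and suppose that $\kappa(r)\le2-2\rho$. Since $\Delta_\nu$ is a mixture, a feasible $\alpha$ in (5) can be increased. So for every small $t>0$ there is a feasible law with $\alpha=2-2\rho+t^2$ and $H=\mathbf E[\mu\otimes\mu]$.

Put $x=1+t$, $\ D=\mu(z>x)-\frac12$ and $v=(1-\alpha)\nu(z>x)$. By (1),
$$\begin{aligned}\phi^{\mu\otimes\mu}(x,x)&=\tfrac34+\tfrac a4+\tfrac x2+(x-a)D+(1+a)D^2\ge\tfrac32+\tfrac t4+D^2-O(t^2),\\ \phi^{\Delta_\nu}(x,x)&=1+a+(x-a)\nu(z>x)\ge2-t+2t\,\nu(z>x)-O(t^2).\end{aligned}$$
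Feasibility gives $t(\frac54\alpha-1+2v)+\alpha\,\mathbf ED^2\le O(t^2)$. Consequently,
$$v\le\frac{5\rho-3}{4}+O(t),\qquad\mathbf E|D|=O(\sqrt t).$$

Now take $y=(1+\rho)/(2\rho)$, which exceeds $x$ for small $t$. Let $q$ be the probability that the second task moves. By (2), $q\ge1-\rho y$. The first task moves with probability $\rho-v+O(\sqrt t)$. Under $\Delta_\nu$ the tasks cannot both move, so both move with probability at most $q/2+O(\sqrt t)$. Hence
$$\rho\ge\phi(x,y)-1\ge\rho-v+(y-1)q-O(\sqrt t)\ge\rho-v+\frac{(1-\rho)^2}{4\rho}-O(\sqrt t).$$
Letting $t\downarrow0$ gives $(1-\rho)^2\le\rho(5\rho-3)$, that is, $\rho\ge(1+\sqrt{17})/8$. ∎

### 7.6 Proof of Lemma 5

Let $\rho=R_\infty-1$, so that $0.5625\le\rho\le0.5861$ by (4). For $0<\sigma\le\rho$ and $0\le a\le\rho$ we have $\sigma(1+a)<1$. Define
$$h_\sigma(a)=a+\max_y\,(1-\sigma y)(y-1-a)=a+\frac{(1-\sigma(1+a))^2}{4\sigma}.$$
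This function is strictly increasing in $a$, and $h_\rho(0.54)<0.55<\rho<h_\rho(\rho)$. Hence $h_\rho(a_0)=\rho$ for some $a_0\in(0.54,\rho)$. The corresponding maximizer $y_0=(1/\rho+1+a_0)/2$ satisfies $1+a_0<y_0<1/\rho$ and $y_0>1.62$. In particular, $0<(2-y_0)(1+y_0)<1$.

(a) Let $H$ be symmetric with $R(H)\le1+\rho'$, and put $q(y)=H(z>y)$. Apply (3) at $(y_0,y_0)$ and then at $(1/a,y_0)$. For $0<a\le a_0$ this gives
$$q(y_0)\ge\frac{1-\rho'y_0}{(2-y_0)(1+y_0)},\qquad a\,q(1/a)\ge a-\rho'+\frac{(y_0-1-a)(1-\rho'y_0)}{(2-y_0)(1+y_0)}.$$
At $a=a_0$ and $\rho'=\rho$, the last expression is strictly greater than $h_\rho(a_0)-\rho=0$. By continuity, it is positive for some $a=a_1\in(0.54,a_0)$ and some $\rho'>\rho$. With $\theta=1/a_1$, this proves the bound on $H(z>\theta)$ for all sufficiently small $\eta$. Reflection gives the bound on $H(z<1/\theta)$.

(b) Since $h_\rho(a_1)<\rho$, we can choose $\sigma\in(a_1,\rho)$ with $h_\sigma(a_1)<\rho$. Let $\mu_0$ be invariant under $z\mapsto1/z$, with $\mu_0(z>y)=(1-\sigma y)_+$ for $y\ge1$ and an atom of mass $2\sigma-1$ at 1. Its support lies in $(1/\theta,\theta)$. Put $H_0=\mu_0\otimes\mu_0$.

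Since $\sigma>\frac12$, we have $y\,\mu_0(z>y)\le\sigma$ and $a\,\mu_0(z\le x)\le\sigma$ for all $x,y>0$. Hence $\phi^{H_0}\le1+2\sigma\le R_\infty+1$ everywhere. There are two ways to lie outside $[1/\theta,\theta]^2$.

If $y>\theta$ or $x<1/\theta$, one task never moves, and $\phi^{H_0}\le1+\sigma$.

If $x>\theta$, the first task always moves. Then $\phi^{H_0}\le1+a$ for $y\le1+a$, and $\phi^{H_0}=1+a+(y-1-a)(1-\sigma y)_+$ for $y>1+a$. In both cases $\phi^{H_0}\le1+h_\sigma(a_1)$. The case $y<1/\theta$ is symmetric.

Thus (b) holds whenever $\eta\le\rho-\max\{\sigma,h_\sigma(a_1)\}$. ∎

## References

1. G. Anastasiadis, G. Christodoulou, E. Koutsoupias, A. Kovács, C. Schecker. Universally truthful mechanisms for scheduling. arXiv:2609.12621 (2026).
2. G. Anastasiadis, G. Christodoulou, E. Koutsoupias, A. Kovács, C. Schecker. Tight bounds for fractional and randomized truthful scheduling. arXiv:2611.06642 (2026).
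3. X. Chen, D. Du, L. F. Zuluaga. Copula-based randomized mechanisms for truthful scheduling on two unrelated machines. Theory Comput. Syst. 57 (2015).
4. G. Christodoulou, E. Koutsoupias, A. Vidali. A characterization of 2-player mechanisms for scheduling. ESA (2008).
5. P. Diaconis, D. Freedman. Finite exchangeable sequences. Ann. Probab. 8 (1980).
6. S. Dobzinski, M. Sundararajan. On characterizations of truthful mechanisms for combinatorial auctions and scheduling. EC (2008).
7. D. E. Knuth, A. C. Yao. The complexity of nonuniform random number generation. In: Algorithms and Complexity, Academic Press (1976).
8. O. Kuryatnikova, J. C. Vera. New bounds for truthful scheduling on two unrelated selfish machines. Theory Comput. Syst. 64 (2020).
9. Y. Li. Sharp bounds for truthful-in-expectation scheduling. arXiv:2611.05134 (2026).
10. P. Lu. On 2-player randomized mechanisms for scheduling. WINE (2009).
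11. P. Lu, C. Yu. An improved randomized truthful mechanism for scheduling unrelated machines. STACS (2008).
12. P. Lu, C. Yu. Randomized truthful mechanisms for scheduling unrelated machines. WINE (2008).
13. R. McEliece, E. Rodemich, H. Rumsey, L. Welch. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. IEEE Trans. Inf. Theory 23 (1977).
14. J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. SIAM J. Comput. 22 (1993).
15. I. Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett. 39 (1991).
16. N. Nisan, A. Ronen. Algorithmic mechanism design. Games Econ. Behav. 35 (2001).
17. M. McKay, R. Beckman, W. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. Technometrics 21 (1979).
18. M. Plotkin. Binary codes with specified minimum distance. IRE Trans. Inf. Theory 6 (1960).
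19. N. Reingold, J. Westbrook, D. Sleator. Randomized competitive algorithms for the list update problem. Algorithmica 11 (1994).
20. W. Wang, C. Xu, Y. Zhang. Tight analysis of randomized truthful scheduling: an $(m+1)/2$ lower bound. arXiv:2611.05142 (2026).
21. X. Wang, A. Budkuley, A. Bogdanov, S. Jaggi. When are large codes possible for AVCs? ISIT (2019).
22. L. Welch. Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inf. Theory 20 (1974).
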